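# Joint Coverage of Bayesian Deep Ensembles at Any Width via the Gaussian Waist Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a random untrainable function to each member of a deep ensemble gives exact Gaussian process (GP) posterior samples at infinite width, where training is linear. We show that the resulting coverage survives without that limit. Inputs are fixed in advance. We allow any training algorithm that sees the labels only through perturbed residuals and treats their two signs symmetrically, such as SGD or Adam at any width.

Suppose the data come from the GP model that supplies the perturbations, and that predictions have a finite mean. Then a convex region computed from the infinite ensemble contains the true function at $m$ test inputs jointly, with at least the nominal $\chi^2_m$ probability. For a Gaussian ensemble this region is the usual credible ellipsoid, so a nondegenerate exact posterior attains the bound. The proof rests on Gromov's waist inequality. At a single test input, nominal coverage holds for every ensemble size.

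We also treat any well-specified prior and likelihood, including softmax classification with a modified loss. There the miscoverage of intervals at most doubles. A ball around the ensemble, in any norm, has the same guarantee once its radius is tripled. Both constants are optimal.

## 1 Introduction

We observe labels $y=f^*(\mathcal X)+\epsilon$ at $N$ training inputs $\mathcal X$, and wish to predict the values $v^*=f^*(\mathcal X')\in\mathbb R^m$ at $m$ test inputs $\mathcal X'$. Both input sets are fixed and arbitrary, so $\mathcal X'$ may lie far from the training data. If $f^*$ is drawn from a prior, a posterior credible region of level $1-\alpha$ contains $v^*$ with probability $1-\alpha$. This calibration is a principal reason for wanting a Bayesian neural network (NN).

Deep ensembles [2] estimate uncertainty from the disagreement of independently trained NNs, or *baselearners*. He, Lakshminarayanan and Teh [1] showed how to make such an ensemble Bayesian. They add to each baselearner a random untrainable function matched to the Neural Tangent Kernel (NTK) [4]. At infinite width and under squared error loss, each trained baselearner is then an exact GP posterior sample.

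That argument needs training to be linear, and its authors list this as a limitation. The recent analysis of Zanger et al. [6] is also confined to infinite width, and Plenk et al. [7] study classification in the same linearised regime. A network that learns features, or whose optimiser stops early, makes errors that these analyses do not describe. The concern is that all baselearners will make the same error, leaving the ensemble confident and wrong.

In this work we bound the probability that this happens, without analysing training at all:

- For a GP prior and any sign-symmetric trainer, the ensemble has at least nominal *joint* coverage (Theorem 1).
- For any well-specified prior and likelihood, including a finite width NN prior, finite ensembles give valid intervals and dimension-free simultaneous bands (Theorem 2).

Three earlier results are closest to ours. Ciosek et al. [8] showed that the expected squared error of fitting random prior functions is at least the posterior variance, however they are fitted. This bounds the spread from below, but does not relate it to the error of the ensemble's own prediction. Cockayne et al. [9] proved that linear stationary iterative solvers started from a Gaussian prior are exactly calibrated, and examined nonlinear solvers empirically. Wainwright [10] bounded the in-sample error of a black-box estimator by refitting it on perturbed labels, assuming that it is firmly non-expansive. To our knowledge, joint coverage has not previously been established for arbitrary nonlinear training.

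## 2 Randomised prior background

A *trainer* is a measurable, possibly randomised, map $A$ from targets $r\in\mathbb R^N$ to predictions $A(r)\in\mathbb R^m$ on $\mathcal X'$. It includes the architecture, loss, optimiser and stopping rule. Its internal randomness is independent of everything else. Given a kernel $k$ and a noise level $\sigma\ge0$, a *randomised prior baselearner* [3] is

$$F=\delta(\mathcal X')+A\big(y-\delta(\mathcal X)-\epsilon'\big),\qquad \delta\sim\mathcal{GP}(0,k),\quad \epsilon'\sim\mathcal N(0,\sigma^2I),\tag{1}$$

with $\delta$ and $\epsilon'$ drawn independently of each other and of the data. We write $Q_y$ for the law of $F$ given $y$. An ensemble of size $K$ consists of $K$ independent draws from $Q_y$.

Take the linear trainer $A(r)=Hr$, where $H=k_{\mathcal X'\mathcal X}(k_{\mathcal X\mathcal X}+\sigma^2I)^{+}$ and $+$ denotes the pseudoinverse. Then $Q_y$ is the GP posterior [11]:

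$$\Pi_y=\mathcal N(Hy,\Sigma_{\rm post}),\qquad \Sigma_{\rm post}=k_{\mathcal X'\mathcal X'}-Hk_{\mathcal X\mathcal X'}.$$

An infinitely wide NN implements this trainer with $k$ equal to its NTK $\Theta$ [4, 5]. The NTKGP methods of [1] supply a matching random function through a Jacobian-vector product with a Gaussian tangent. If the Jacobian is taken at fixed parameters, this product is an exact GP sample at every width.

We replace linearity by a symmetry. Call a trainer **odd** if

$$A(-r)\overset d=-A(r)\quad\text{for every } r.$$

Ordinary NN training is odd, because the readout layer is initialised symmetrically (Appendix A). Any other trainer becomes odd if we replace it by $sA(sr)$, with $s$ a fair random sign.

## 3 Coverage without the infinite width limit

Let $Z$ be a standard normal variable with distribution function $\Phi$, and let $\chi_m$ be the length of a standard normal vector in $\mathbb R^m$.

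Since $Q_y$ need not be Gaussian, we first need an analogue of the credible ellipsoid. For $w\in\mathbb R^m$, let $q_w$ be a nondecreasing function such that $q_w(Z)$ has the law of $\langle w,F\rangle$ under $Q_y$. For $t\ge0$ define

$$U_t(w)=\mathbb E\,q_w(Z+t),\qquad C_t(y)=\{v\in\mathbb R^m:\langle w,v\rangle\le U_t(w)\text{ for all }w\}.\tag{2}$$

The quantity $U_t$ is a weighted average of ensemble quantiles, known as the Wang transform [16]. If $Q_y=\mathcal N(\mu,\Sigma)$, then $U_t(w)=\langle w,\mu\rangle+t\sqrt{w^\top\Sigma w}$, and $C_t(y)$ is the ellipsoid of Mahalanobis radius $t$.

We allow the model behind the data to differ from the one used in Eq. (1).

**Assumption $(B,\tau)$.** The true function is $f^*=f_0+f_1$. Here $f_0$ is deterministic, with norm at most $B$ in the reproducing kernel Hilbert space of $k$, and $f_1\sim\mathcal{GP}(0,k^*)$ with $k^*\preceq\tau^2k$. The noise $\epsilon\sim\mathcal N(0,\Sigma^*)$ is independent of $f_1$, with $\Sigma^*\preceq\tau^2\sigma^2I$.

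The *well-specified* model, with $f^*\sim\mathcal{GP}(0,k)$ and $\Sigma^*=\sigma^2I$, has $(B,\tau)=(0,1)$. Taking $k^*=0$ gives a fixed true function. We call $A$ *integrable* if $\mathbb E|A(r)|<\infty$ for $r\sim\mathcal N(0,2(k_{\mathcal X\mathcal X}+\sigma^2I))$.

**Theorem 1.** *Let $A$ be an odd trainer and suppose Assumption $(B,\tau)$ holds. Fix $t\ge0$ and put $\rho=B+\tau t$. Each of the following holds on an event of probability at least $\mathbb P(\chi_m\le t)$ over the true function and the noise.*

*(a) $v^*\in C_\rho(y)$, provided that $A$ is integrable.*

*(b) With $a_m=\Phi^{-1}\big(\tfrac m{m+1}\big)$, simultaneously for all $w\in\mathbb R^m$,*

$$Q_y\big(\langle w,F\rangle\le\langle w,v^*\rangle\big)\ge\Phi(-\rho-a_m).$$

In the well-specified model with $\Sigma_{\rm post}$ invertible, the exact posterior covers with probability exactly $\mathbb P(\chi_m\le t)$. So **no odd integrable trainer has lower coverage than exact Bayesian inference**, at any level and on any test set. Part (b) uses ordinary quantiles and needs no moments. Its extra term $a_m$ vanishes for $m=1$ and grows like $\sqrt{2\log m}$, whereas $t$ is of order $\sqrt m$.

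The idea is as follows. The error $F-v^*$ depends only on the difference between the true pair $(f^*,\epsilon)$ and the simulated pair $(\delta,\epsilon')$. Averaging over the simulated pair makes the ensemble's bias a continuous odd function of the true pair. By the lemma below, the true pair usually lies close to one at which this bias is exactly zero. The Gaussian perturbation then prevents the error distributions at these two pairs from differing much.

**Lemma 1.** *Let $b:\mathbb R^n\to\mathbb R^m$ be continuous and odd, and let $G\sim\mathcal N(0,I_n)$. For all $t\geq 0$,*

$$\mathbb P\big(\operatorname{dist}(G,b^{-1}(0))\le t\big)\ge\mathbb P(\chi_m\le t).$$

This is the version for odd maps of Gromov's Gaussian waist inequality [12], and we claim no novelty for it. The usual statement does not identify the fibre, so we give a full proof, following Gromov's method as developed in [13, 14, 15]. All proofs are in Appendix B.

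Theorem 1 also gives a $\chi^2$ bound. Define the ensemble's *deviance* by

$$D_y(v)=2\sup_w\big\{\langle w,v\rangle-\log\mathbb E_{Q_y}e^{\langle w,F\rangle}\big\}.$$

For a Gaussian ensemble this is the squared Mahalanobis distance.

**Corollary 1.** *For an odd integrable trainer under Assumption $(0,1)$, $D_y(v^*)$ is stochastically dominated by $\chi^2_m$.*

### 3.1 Finite ensembles

Fix one test input and an integer $j\ge0$ with $2j<K$. Let $I_j$ be the range of the $K$ predictions after discarding the $j$ smallest and the $j$ largest. For exact samples from a continuous posterior, $I_j$ misses the truth with probability $(2j+2)/(K+1)$.

**Corollary 2.** *For an odd trainer under Assumption $(0,1)$,*

$$\mathbb P(v^*\notin I_j)\le\frac{2j+2}{K+1}.$$

This applies to the NTKGP-fn method of [1], which regularises towards the origin and which its authors did not expect to remain in the linearised regime. Given its initial parameters $\theta_0$, that method draws $\delta$ from a GP with an empirical kernel $\hat k$. The infinite width limit of $\hat k$ is $k=\Theta+\Theta^{\le L}\succeq\Theta$, where $\Theta^{\le L}$ is the hidden layers' contribution to the NTK. Let $\Delta$ be the expected total variation distance between $\mathcal N(0,\hat k)$ and $\mathcal N(0,k)$ on the training and test inputs.

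**Corollary 3.** *Let $f^*\sim\mathcal{GP}(0,k^*)$ with $k^*\preceq\Theta$, and let $\epsilon\sim\mathcal N(0,\sigma^2I)$ independently. Run NTKGP-fn with fixed noise variance $\sigma^2$, using any optimiser in Appendix A, any learning rate and any fixed number of steps. Then*

$$\mathbb P(v^*\notin I_j)\le\frac{2j+2}{K+1}+K\Delta.$$

The term $\Delta$ involves only the initialisation. It tends to zero whenever $\hat k\to k$ in probability and the limiting Gram matrix is invertible.

### 3.2 Comparison with the posterior

A poor trainer pays for its errors with a wider ensemble, and the excess width bounds the distance from the posterior. Write $W_2$ for the Wasserstein distance.

**Proposition 1.** *In the well-specified model, let $A$ be odd with $\mathbb E|F|^2<\infty$. Then $\operatorname{Cov}(Q_y)\succeq\Sigma_{\rm post}$ almost surely, and*

$$\mathbb E\,W_2^2(Q_y,\Pi_y)\le2\,\mathbb E\operatorname{tr}\big(\operatorname{Cov}(Q_y)-\Sigma_{\rm post}\big).$$

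The first claim is essentially the observation of [8]. It also shows the cost of a Gaussian $\delta$: no amount of feature learning makes the ensemble narrower than the GP posterior. For that we need other priors.

### 3.3 General priors and likelihoods

Now let $(v^*,y)$ have any joint law, with $v^*\in\mathbb R^m$ and $y$ in a standard Borel space. Each baselearner simulates an independent pair $(v',y')$ from the same law and returns

$$F=v'+A(y,y'),\qquad\text{where } A(y',y)\overset d=-A(y,y')\text{ for all }y,y'.\tag{3}$$

We call such a trainer *antisymmetric*. An odd trainer applied to $y-y'$ is an example. So Eq. (3) includes the randomised prior functions of [3], with a finite width NN as the prior. Write $\bar F=\mathbb E[F\mid y]$.

**Theorem 2.** *For any joint law of $(v^*,y)$ and any antisymmetric trainer, the following hold.*

*(a) In each coordinate, $I_j$ misses the truth with probability at most $(4j+2)/(K+1)$.*

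*(b) Fix any norm on $\mathbb R^m$. With probability at least $1-(4j+2)/(K+1)$, every ball containing at least $K-j$ baselearners contains $v^*$ once its radius is tripled.*

*(c) If $v^*$ and $F$ are integrable, then every convex $\psi:\mathbb R^m\to\mathbb R$ satisfies*

$$\mathbb E\,\psi(v^*-\bar F)\le\mathbb E\,\psi(F-\bar F).$$

*If they are square integrable, then for independent datasets $y_0,y_1,y_2$ and independent training runs,*

$$\mathbb E|F-\bar F|^2-\mathbb E|v^*-\bar F|^2=\tfrac13\,\mathbb E\big|A(y_0,y_1)+A(y_1,y_2)+A(y_2,y_0)\big|^2.\tag{4}$$

With the maximum norm, part (b) gives a simultaneous band whose guarantee does not depend on the number of test inputs. The right side of Eq. (4) vanishes for deterministic linear trainers, so nonlinearity can only make the spread exceed the error. It also vanishes for $A(y,y')=h(y)-h(y')$, which is the classical device of simulating the errors of a fixed estimator $h$.

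The proof of (a) uses the tournament count of Landau [19], as the jackknife+ does [18]. Part (c) uses Hoeffding's decomposition [20]. Table 1 collects the guarantees.

**Table 1.** Guarantees in a well-specified model.

| Ensemble | Miss probability of $I_j$ | Joint guarantee |
|---|---|---|
| Exact nondegenerate GP posterior | $=\frac{2j+2}{K+1}$ | $C_t$ covers with probability $\mathbb P(\chi_m\le t)$ |
| GP prior, odd integrable trainer | $\le\frac{2j+2}{K+1}$ | $C_t$ covers with probability $\ge\mathbb P(\chi_m\le t)$ |
| Any model, antisymmetric trainer | $\le\frac{4j+2}{K+1}$ | Tripled ball misses with probability $\le\frac{4j+2}{K+1}$ |

### 3.4 Classification

Suppose the labels are drawn from $\operatorname{softmax}(f^*(x_i))$, with any prior on the logits $f^*$. Ordinary cross-entropy training need not be antisymmetric, but the following modification is.

**Algorithm 1 (one classification baselearner).**

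1. Draw $\delta$ from the prior, and draw labels $y_i'\sim\operatorname{softmax}(\delta(x_i))$.
2. Train an NN $g$ on the loss $\sum_i\log\big(1+\exp(g_{y_i'}(x_i)-g_{y_i}(x_i))\big)$.
3. Return the logits $\delta+g$.

Swapping $y$ with $y'$ and negating $g$ preserves the loss. By Appendix A, Theorem 2 therefore applies to the logits.

The loss also has the correct target. For $h=f^*-\delta$ and classes $c\ne c'$,

$$\frac{\mathbb P(y_i=c,\ y_i'=c'\mid f^*,\delta)}{\mathbb P(y_i=c',\ y_i'=c\mid f^*,\delta)}=e^{h_c(x_i)-h_{c'}(x_i)}.$$

Up to a constant, the loss is thus a negative log-likelihood given the unordered pairs $\{y_i,y_i'\}$, and $g=h$ minimises its expectation. This is the conditional logit likelihood [21].

## 4 Examples

These examples are analytic. We report no experiments.

**Moment matching can be overconfident.** Ensembles are often summarised by a Gaussian with matched moments [1, 2]. Theorem 1(a) fails for that summary. Take one noiseless observation with prior variance one, test at the same input, and let $A(r)=r+\operatorname{sign}(r)$. Then $F-v^*=\pm1$, and it is positive with probability $\Phi(y)$, which is uniformly distributed. The interval "mean $\pm\,t$ standard deviations" has coverage $t/\sqrt{1+t^2}$, about $89\%$ at $t=1.96$. In contrast, $v^*\in C_t(y)$ exactly when $|y|\le t$, which gives $95\%$.

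**The factor two is optimal.** Let $v^*=0$, let $y$ be uniform on $[0,1)$, and fix $\alpha<1/4$. Put $A(y,y')=\operatorname{sign}\sin(\pi(y-y')/\alpha)$ if both arguments lie in $[0,2\alpha)$ or both lie in $[1-2\alpha,1)$. Otherwise put $A(y,y')=\operatorname{sign}(y-y')$. When $y$ is in either block, a fraction $1-\alpha$ of baselearners lie strictly on one side of the truth. If $K\to\infty$ and $j/K\to\alpha'\in(\alpha,1/2)$, then $I_j$ misses with limiting probability at least $4\alpha$. As $\alpha\uparrow\alpha'$, this matches Theorem 2(a).

**The factor three is optimal.** Let $v^*=0$, let $y$ be uniform on $\{1,\dots,m\}$, and let $A(y,y')=2(e_y-e_{y'})$. In the maximum norm, the unit ball centred at $3e_y-\sum_{i\ne y}e_i$ contains all $K$ baselearners with probability $(1-1/m)^K$. This tends to one as $m\to\infty$, yet the centre is at distance $3$ from the truth.

**Feature learning with a sparse prior.** Let $f^*(x)=\langle\beta,x\rangle$, where $\beta\in\mathbb R^d$ is $s$-sparse with mean zero and covariance $I/d$. Take noiseless labels and test at the coordinate vectors. The interpolating diagonal network $\langle a\odot a',x\rangle$ of least weight norm performs $\ell_1$ minimisation. With $N\ge Cs\log(ed/s)$ Gaussian inputs, this recovers all $2s$-sparse vectors with high probability [22, Ch. 9]. Every baselearner in Eq. (3) then equals the truth, and Theorem 2 remains valid at every smaller $N$. By Proposition 1, a Gaussian $\delta$ with the same covariance leaves total variance at least $1-N/d$.

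## 5 Discussion

The linearised regime makes a Bayesian deep ensemble an exact posterior sampler. Its coverage needs much less: an untrainable prior draw and a sign symmetry. Under these conditions, finite width, feature learning and incomplete optimisation cannot push coverage below the nominal level in a well-specified GP model. The proof uses only linearity of the observations. It therefore also covers conjugate gradients started from a Gaussian prior draw, one of the nonlinear solvers considered in [9].

There are several limitations. Probabilities are taken over the model that generates the data, and are not conditional on the observed labels. Inputs may not be chosen adaptively. Tuning on unperturbed validation labels is not covered. Finally, Theorem 1 concerns the infinite ensemble $Q_y$. Estimating $C_t$ may require many baselearners when $m$ is large, and its mass under a non-Gaussian $Q_y$ need not equal its nominal level.

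Two questions seem natural. Can $a_m$ be removed from Theorem 1(b)? And which acquisition rules preserve these guarantees in active learning or reinforcement learning?

## A Sign symmetry of standard training

Let $g(\cdot,\theta)$ be an NN with a linear readout layer. Let $\iota$ negate the readout weights and biases, so that $g(\cdot,\iota\theta)=-g(\cdot,\theta)$. The usual initialisations satisfy $\iota\theta_0\overset d=\theta_0$.

Take a loss that is even in the residuals $r_i-g(x_i,\theta)$. We may add a diagonally weighted $L^2$ penalty on $\theta$ or on $\theta-\theta_0$. On every minibatch,

$$\mathcal L(\iota\theta;-r,\iota\theta_0)=\mathcal L(\theta;r,\theta_0),$$

so the two gradients are related by $\iota$. Gradient descent, SGD, momentum, Adam and AdamW all commute with sign changes of coordinates. By induction, with the same minibatches, the run from $(\iota\theta_0,-r)$ is the image under $\iota$ of the run from $(\theta_0,r)$. Hence the trainer is odd.

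For Algorithm 1, the same argument with $r\mapsto-r$ replaced by $y\leftrightarrow y'$ gives antisymmetry.

## B Proofs

### B.1 Proof of Lemma 1

We use two standard facts.

- Marginals of log-concave functions are log-concave [23].
- Consider a smooth real vector bundle over a closed manifold, with rank equal to the dimension of the manifold. If some smooth section has an odd number of zeros, all transversal, then every continuous section has a zero. This is the invariance of mod 2 intersection numbers [24, Ch. 2].

Adding unused coordinates, we may assume $n\ge m+2$. Let $\gamma$ be the law of $G$. Fix $\eta,R>0$, and let $\Omega$ be the closed ball of radius $R$ about the origin. A *cell* is a compact convex set $P\subseteq\Omega$ with nonempty interior, and $\gamma_P$ is $\gamma$ conditioned on $P$. A cell is *flat* if it lies within distance $\eta$ of an $m$-dimensional affine subspace.

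**Step 1: centres.** Let $c(P)$ maximise

$$e^{-\eta|c|^2}\gamma_P\big(\mathrm{Ball}(c,t+\eta)\big)$$

over $c\in\Omega$. This function is continuous, not identically zero, and strictly log-concave on the convex set where it is positive. So the maximiser is unique, and $c(-P)=-c(P)$. If $\gamma(P_i\triangle P)\to0$, the functions converge uniformly, and hence $c(P_i)\to c(P)$.

**Step 2: a flat cell has much of its mass near its centre.** We claim that every flat cell satisfies

$$\gamma_P\big(\mathrm{Ball}(c(P),t+\eta)\big)\ge e^{-\eta R^2}\,\mathbb P(\chi_m\le t).\tag{5}$$

Let $P$ lie within $\eta$ of $a+\Lambda$, where $\Lambda$ is an $m$-dimensional linear subspace and $a\perp\Lambda$. The projection of $\gamma_P$ onto $\Lambda$ has density

$$\varphi(x)\propto e^{-|x|^2/2}\,\gamma_{\Lambda^\perp}\{x':x+x'\in P\},$$

where $\gamma_{\Lambda^\perp}$ is standard Gaussian measure on $\Lambda^\perp$. The second factor is log-concave, upper semicontinuous and compactly supported. So $\varphi$ has a maximiser $x_0$.

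For a unit vector $e\in\Lambda$, the function $g(s)=\log\varphi(x_0+se)+s^2/2$ is concave on $s\ge0$. It satisfies $g(s)\le g(0)+s^2/2$, and is therefore nonincreasing. Thus, in polar coordinates about $x_0$, the radial density on each ray is the $\chi_m$ density times a nonincreasing function. It follows that $\varphi$ gives mass at least $\mathbb P(\chi_m\le t)$ to the ball of radius $t$ about $x_0$.

Points of $P$ that project into this ball lie within $t+\eta$ of $a+x_0$. They also lie within $t+\eta$ of the point of $\Omega$ nearest to $a+x_0$. Comparing that point with the maximiser $c(P)$ gives (5).

**Step 3: a family of partitions.** Let $E_0,E_1,\dots,E_\ell$ be coordinate subspaces of dimension $m+1$, such that each such subspace occurs $J$ times among $E_1,\dots,E_\ell$. Take the complete binary tree of depth $\ell$. A *configuration* assigns a unit vector $e_s\in E_i$ to each vertex $s$ of depth $i$, with siblings receiving opposite vectors.

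Give the root $o$ the cell $P_o=\Omega\cap\{z:\langle e_o,z\rangle\ge0\}$. Give every other vertex the cell

$$P_s=P_{\mathrm{parent}(s)}\cap\{z:\langle e_s,z\rangle\ge\lambda_s\},$$

where $\lambda_s$ is the unique number for which $P_s$ has half the Gaussian measure of its parent. By uniqueness and induction, each cell depends continuously on the configuration, in the sense of Step 1. The leaf cells and their negatives partition $\Omega$ up to null sets.

**Step 4: for large $J$, every leaf cell of every configuration is flat.** Suppose $P$ is cut into $P'$ and $P''$ by a hyperplane with normal in $E$, and let $\pi$ be the projection onto $E$. Let $S$ be the largest volume of a fibre of $P$ under $\pi$, attained over $x$. For each $x'\in\pi P$, the fibre over $(x+x')/2$ contains a half-size copy of the fibre over $x$. Hence $\operatorname{vol}P\ge2^{-n}S\operatorname{vol}(\pi P)$.

The Gaussian density varies by a factor of at most $e^{R^2/2}$ on $\Omega$, so

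$$S\operatorname{vol}(\pi P'')\ge\operatorname{vol}P''\ge\tfrac12e^{-R^2/2}\operatorname{vol}P\ge\beta S\operatorname{vol}(\pi P),\qquad\beta=2^{-n-1}e^{-R^2/2}.$$

Since the normal lies in $E$, the sets $\pi P'$ and $\pi P''$ partition $\pi P$ up to a null set. Therefore $\operatorname{vol}(\pi P')\le(1-\beta)\operatorname{vol}(\pi P)$, and likewise for $P''$. So every $(m+1)$-dimensional coordinate projection of a leaf cell has volume at most $(1-\beta)^J(2R)^{m+1}$.

A cell that is not flat contains $m+2$ points, each further than $\eta$ from the affine hull of its predecessors. Their simplex has $(m+1)$-volume at least $\eta^{m+1}/(m+1)!$. By the Cauchy–Binet formula, some coordinate projection retains a fraction at least $\binom n{m+1}^{-1/2}$ of this volume. For large $J$ this is impossible for a leaf cell. Fix such a $J$.

**Step 5: some configuration has all its leaf centres in $b^{-1}(0)$.** The configurations form a product $\mathcal M$ of $2^\ell$ spheres of dimension $m$: one for the root and one for each sibling pair. Let $V=(\mathbb R^m)^{\text{leaves}}$, which has the same dimension as $\mathcal M$.

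Let $\mathcal G$ be the product of $\{\pm1\}$ and the automorphism group of the rooted tree, so that $|\mathcal G|=2^{2^\ell}$. It acts on $\mathcal M$ and on $V$ by a global sign and by permuting vertices. The action on $\mathcal M$ is free. Indeed, the sign $-1$ changes $e_o$, and a nontrivial tree automorphism swaps some pair of siblings, whose vectors differ.

Equivariant maps $\mathcal M\to V$ are therefore sections of the bundle $(\mathcal M\times V)/\mathcal G$ over the closed manifold $\mathcal M/\mathcal G$. Negating a configuration negates every cell. Since $b$ and $c$ are odd, the continuous map

$$\Psi(e)=\big(b(c(P_s))\big)_{s\text{ a leaf}}$$

is equivariant.

For comparison, choose linear surjections $L_i:E_i\to\mathbb R^m$. For a leaf $s$ with path $s_0,\dots,s_\ell$ from the root, put $\Psi_0(e)_s=\sum_{i=0}^\ell L_ie_{s_i}$. This map is smooth and equivariant. It applies the appropriate $L_i$ on each of the $2^\ell$ spheres, and then takes the resulting vectors as coefficients in the Haar basis on the leaves, which is an invertible linear operation.

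On each sphere, $L_i$ has exactly two zeros, both transversal. So $\Psi_0$ has $2^{2^\ell}=|\mathcal G|$ transversal zeros, and these form a single orbit. The corresponding section has exactly one zero. Hence $\Psi$ vanishes somewhere.

**Step 6: conclusion.** At a zero of $\Psi$, the leaf cells and their negatives are flat and have centres in $b^{-1}(0)$. Summing (5) over these cells, weighted by their measures, gives

$$\mathbb P\big(\operatorname{dist}(G,b^{-1}(0))\le t+\eta\big)\ge\gamma(\Omega)\,e^{-\eta R^2}\,\mathbb P(\chi_m\le t).$$

Let $\eta\to0$, and then let $R\to\infty$. ∎

### B.2 Proof of Theorem 1

**Whitening.** Stack the true and simulated quantities as

$$\omega^*=(f^*(\mathcal X),f^*(\mathcal X'),\epsilon),\qquad\omega'=(\delta(\mathcal X),\delta(\mathcal X'),\epsilon')$$

in $\mathbb R^n$, with covariances $\Gamma^*\preceq\tau^2\Gamma$ and $\Gamma$. The reproducing property gives $|\langle a,\mathbb E\omega^*\rangle|\le B\sqrt{a^\top\Gamma a}$ for all $a$. So $\mathbb E\omega^*=\Gamma^{1/2}z_0$ with $|z_0|\le B$. Also $(\Gamma^*)^{1/2}=\Gamma^{1/2}M$ for a matrix $M$ of operator norm at most $\tau$. We may therefore take

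$$\omega^*=\Gamma^{1/2}z,\qquad z=z_0+MG,\qquad\omega'=\Gamma^{1/2}G',$$

with $G,G'$ independent standard normal vectors.

**The error distribution.** By Eq. (1), the error $u=F-v^*$ is

$$u=A\big((f^*-\delta)(\mathcal X)+\epsilon-\epsilon'\big)-(f^*-\delta)(\mathcal X').$$

Its law given $(G,G')$ depends only on $h=z-G'$. Call this law $\kappa(h,\cdot)$. Oddness gives $\kappa(-h,-S)=\kappa(h,S)$ for every Borel set $S$.

For every $z\in\mathbb R^n$ define $\nu_z(S)=\mathbb E\,\kappa(z-G',S)$. Then $\nu_{-z}(-S)=\nu_z(S)$, and $z\mapsto\nu_z$ is continuous in total variation. At the true $z$, the measure $\nu_z$ is $Q_y$ translated by $-v^*$.

Regard $\kappa(\cdot,S)$ as a randomised test between $\mathcal N(z,I)$ and $\mathcal N(z_1,I)$. As in randomised smoothing [17], the Neyman–Pearson lemma gives

$$\nu_{z_1}(S)\le\Phi\big(\Phi^{-1}(\nu_z(S))+|z-z_1|\big).\tag{6}$$

Now let $b:\mathbb R^n\to\mathbb R^m$ be continuous and odd, and apply Lemma 1 to $g\mapsto b(Mg)$. With probability at least $\mathbb P(\chi_m\le t)$, some zero $g_1$ of this map has $|G-g_1|\le t$. On that event, $z_1=Mg_1$ satisfies

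$$b(z_1)=0,\qquad|z-z_1|\le B+\tau t=\rho.\tag{7}$$

**Part (a).** Take $b(z)=\int u\,\nu_z(du)$. Integrability of $A$ implies that $\int|u|\,\kappa(h,du)$ has finite mean under $h\sim\mathcal N(0,2I)$. The density of $\mathcal N(z,I)$ relative to $\mathcal N(0,2I)$ is at most $2^{n/2}e^{|z|^2/2}$. By dominated convergence, $b$ is finite and continuous. It is also odd.

Suppose (7) holds, and fix any $w$. Under $\nu_z$, the variable $\langle w,u\rangle$ has the law of $q(Z)$, where $q=q_w-\langle w,v^*\rangle$ is nondecreasing. Each set $\{q>s\}$ is an upper half-line, possibly empty or all of $\mathbb R$. So (6) gives, for every $s$,

$$\nu_{z_1}(\langle w,u\rangle>s)\le\Phi\big(\Phi^{-1}(\mathbb P(q(Z)>s))+\rho\big)=\mathbb P(q(Z+\rho)>s).$$

Taking expectations in this stochastic ordering,

$$0=\langle w,b(z_1)\rangle\le\mathbb E\,q(Z+\rho)=U_\rho(w)-\langle w,v^*\rangle.$$

The same $z_1$ serves for all $w$, so $v^*\in C_\rho(y)$.

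**Part (b).** Put $p_z(w)=\nu_z(\langle w,u\rangle\le0)$ and take

$$b(z)=\int_{S^{m-1}}w\,\Big(\frac1{m+1}-p_z(w)\Big)_+dw,$$

with the uniform measure on the unit sphere. This map is continuous. It is odd because $p_{-z}(w)=p_z(-w)$.

Suppose $b(z_1)=0$. We claim that the set $W=\{w\in S^{m-1}:p_{z_1}(w)<1/(m+1)\}$ is empty. It is open, because $p_{z_1}$ is upper semicontinuous. If it were nonempty, then $0$ would be the mean of a probability measure on $W$, and so would lie in the convex hull of $W$. By Carathéodory's theorem, $0$ would be a convex combination of at most $m+1$ points $w_i\in W$. The half-spaces $\{u:\langle w_i,u\rangle\le0\}$ would then cover $\mathbb R^m$ while having total $\nu_{z_1}$-mass less than one. This proves the claim.

Thus $p_{z_1}(w)\ge1/(m+1)=\Phi(-a_m)$ for all $w$. On the event (7), inequality (6) gives $p_z(w)\ge\Phi(-a_m-\rho)$ for all $w$. ∎

### B.3 Proofs of the corollaries

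**Corollary 1.** The relative entropy of $\mathcal N(t,1)$ from $\mathcal N(0,1)$ is $t^2/2$. The Gibbs variational inequality therefore gives

$$U_t(w)\le t^2/2+\log\mathbb E_{Q_y}e^{\langle w,F\rangle}.$$

Hence $D_y\le t^2$ on $C_t(y)$, and Theorem 1(a) applies. ∎

**Corollary 2.** Let $p_-=Q_y(F\le v^*)$ and $p_+=Q_y(F\ge v^*)$. Let $p$ be the point of $[1-p_+,p_-]$ nearest to $1/2$. By Theorem 1(b) with $m=1$, we have $p\in[\Phi(-t),\Phi(t)]$ with probability at least $\mathbb P(|Z|\le t)$. So $|p-\frac12|$ is stochastically dominated by $|V-\frac12|$, where $V$ is uniform on $[0,1]$.

The interval misses only if at most $j$ baselearners are $\le v^*$, or at most $j$ are $\ge v^*$. Given $(v^*,y)$, this has probability at most

$$\mu(p)=\mathbb P(\mathrm{Bin}(K,p)\le j)+\mathbb P(\mathrm{Bin}(K,1-p)\le j).$$

The function $\mu$ is symmetric about $1/2$. Since $2j<K$, for $p\ge1/2$ we have

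$$\mu'(p)=K\tbinom{K-1}j\big[p^{K-1-j}(1-p)^j-p^j(1-p)^{K-1-j}\big]\ge0.$$

Thus $\mathbb E\mu(p)\le\mathbb E\mu(V)$. Finally, $\mathrm{Bin}(K,V)$ is uniform on $\{0,\dots,K\}$, so $\mathbb E\mu(V)=(2j+2)/(K+1)$. ∎

**Corollary 3.** For each baselearner, replace the values of $\delta$ on the training and test inputs by a draw from $\mathcal N(0,k)$ that is independent of $\theta_0$. This changes the joint law of the data and the ensemble by at most $K\Delta$ in total variation. The modified baselearners have the form (1), with $\theta_0$ as internal randomness, and the trainer is odd by Appendix A. Since $k^*\preceq k$, Corollary 2 applies. ∎

### B.4 Proof of Theorem 2

Let $\omega_i=(v_i,y_i)$, for $i=0,\dots,K$, be independent copies of $(v^*,y)$. For $i<l$, let $a_{il}$ be an independent run of $A(y_i,y_l)$, and put $a_{li}=-a_{il}$. Define

$$u_{il}=v_l+a_{il}-v_i,\qquad\text{so that } u_{li}=-u_{il}.$$

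By antisymmetry, every row $(u_{il})_{l\ne i}$ has the joint law of the $K$ errors $F-v^*$ of an ensemble. Consequently, a property that at most $n_0$ rows can have at once has probability at most $n_0/(K+1)$.

**Part (a).** Fix a coordinate, and call row $i$ bad if at most $j$ of its entries are $\le0$ in that coordinate. Suppose there are $n\geq1$ bad rows. For each pair of them, at least one of $u_{il},u_{li}$ is $\le0$. So $\binom n2\le nj$, which gives $n\le2j+1$. Hence the truth lies below $I_j$ with probability at most $(2j+1)/(K+1)$. The other side is identical.

**Part (b).** Call row $i$ bad if some ball, with centre $c_i$ and radius $r_i<\|c_i\|/3$, contains all but at most $j$ of its entries. This is an open condition on the row, so it is measurable. Join two bad rows $i,l$ if $u_{il}$ lies in the ball of $i$ and $u_{li}$ lies in the ball of $l$. Since $u_{il}+u_{li}=0$, joined rows satisfy $\|c_i+c_l\|\le r_i+r_l$.

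This graph has no triangle. For if $i,l,s$ formed one, with $r_i$ the largest radius, then

$$2\|c_i\|=\|(c_i+c_l)+(c_i+c_s)-(c_l+c_s)\|\le2(r_i+r_l+r_s)\le6r_i,$$

which contradicts $r_i<\|c_i\|/3$.

If there are $n$ bad rows, the graph has at least $\binom n2-nj$ edges. By Mantel's theorem, a triangle-free graph on $n$ vertices has at most $n^2/4$ edges. Hence $n\le4j+2$.

**Part (c).** The claim does not involve $K$, so take $K=2$. Put $\beta_i=\mathbb E[u_{il}\mid\omega_i]$, which has the law of $\bar F-v^*$. Antisymmetry gives $\mathbb E\beta_i=0$ and $\mathbb E[u_{il}\mid\omega_l]=-\beta_l$. We can therefore write

$$u_{il}=\beta_i-\beta_l+\xi_{il},\qquad\mathbb E[\xi_{il}\mid\omega_i]=\mathbb E[\xi_{il}\mid\omega_l]=0.$$

Now $F-\bar F$ has the law of $u_{01}-\beta_0=-\beta_1+\xi_{01}$. The conditional mean of this variable given $\omega_1$ is $-\beta_1$, which has the law of $v^*-\bar F$. Jensen's inequality proves the first claim.

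The same decomposition shows that the left side of Eq. (4) equals $\mathbb E|\xi_{01}|^2$. Any two of $\xi_{01},\xi_{12},\xi_{20}$ are centred and independent given their shared $\omega_i$, so they are orthogonal. Their sum is $u_{01}+u_{12}+u_{20}=a_{01}+a_{12}+a_{20}$. This proves Eq. (4). ∎

### B.5 Proof of Proposition 1

Put $y'=\delta(\mathcal X)+\epsilon'$ and write

$$F=Hy+\zeta+e,\qquad\zeta=\delta(\mathcal X')-Hy',\qquad e=A(y-y')-H(y-y').$$

By Gaussian conditioning, $\zeta\sim\mathcal N(0,\Sigma_{\rm post})$ is independent of $y'$, and hence of $(y,e)$. Thus

$$\operatorname{Cov}(Q_y)=\Sigma_{\rm post}+\operatorname{Cov}(e\mid y).$$

This proves the first claim, and does so for any law of $y$.

Given $y$, the vector $Hy+\zeta$ has law $\Pi_y$, so $\mathbb E\,W_2^2(Q_y,\Pi_y)\le\mathbb E|e|^2$. Apply Theorem 2(c) with $v^*=0$, the antisymmetric trainer $e$ and $\psi=|\cdot|^2$. This gives

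$$\mathbb E\big|\mathbb E[e\mid y]\big|^2\le\mathbb E\operatorname{tr}\operatorname{Cov}(e\mid y).$$

Therefore $\mathbb E|e|^2\le2\,\mathbb E\operatorname{tr}\operatorname{Cov}(e\mid y)$, which is the second claim. ∎
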